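# THE COST OF FINITELY MANY SWITCHINGS IN LINEAR CONTROL PROBLEMS WITH A CONVEX PHASE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

This paper determines, up to an error $o(1/N)$, what is lost in a linear control problem with restricted phase coordinates when the controller may switch only $N$ times. The problem is (CP) of Tagawa [11]: minimize $\int_I f^0(x(t),t)\,dt$, where $I=[t_0,t_1]$, subject to

$$\dot x=A(t)x+b(u,t),\quad u(t)\in U,\quad x(t_0)\in B_0,\quad x(t_1)\in B_1,\quad g^0(x(t),t)\le 0. \tag{1.1}$$

The real functions $f^0,g^0$ are convex in $x$ and the sets $B_0,B_1$ are convex, but $b(U,t)$ need not be convex.

Tagawa's optimality conditions rest on two facts. The set of trajectories is quasi-convex, that is, its closure is convex, and it remains so after the constraints are imposed. The first fact uses arbitrarily fast switching [5], and the second an arbitrarily small retreat from the boundary. With $N$ switchings the two are linked, because slower switching requires a deeper retreat. We ask for the exact price of this retreat.

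Let $V$ be the infimum in (CP), and $V_N$ the infimum over step controllers with at most $N$ switchings. To the hypotheses of [11], which include strict feasibility, we add that $U$ and $B_0$ are compact and that $b$ is continuously differentiable in $t$. We prove that

$$\lim_{N\to\infty}N(V_N-V)=\min_{(x,\mu)}\ \max_{v}\ \Big(\int_I\gamma(\nu_t)\sqrt{v'(t)}\,dt\Big)^2. \tag{1.2}$$

Here $(x,\mu)$ ranges over the optimal relaxed processes, $v$ ranges over the multipliers of the phase constraint, and $v'$ is the density of the absolutely continuous part of $v$. The measure $\nu_t$ is the distribution under $\mu_t$ of the velocity across the boundary, and $\gamma$ is the value of an explicit convex program. When the limit is positive, the integrand also gives the distribution of the switching times of nearly optimal controllers. We assume no uniqueness, no second order condition, and no regularity of the optimal control, the contact set or the multiplier.

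Error bounds of the order of the mesh for rounded relaxed controls are due to Sager, Bock and Diehl [8]. Sager and Zeile [9] bound the worst rounding error under a limit on the switchings. Caponigro, Ghezzi, Piccoli and Trélat [3] treat penalized switching for convex velocity sets, with a rate in the absence of phase constraints. None of these gives an asymptotic formula for $V_N$.

The closest exact results known to us are those of Bini and Buttazzo [2] and of Colombo, Ibeas and Balaguer [4]. The latter find the coefficient of $N^{-2}$ near a smooth interior minimizer with coercive Hessian, without phase constraints. The plan of solving a local problem and then optimizing a density of points comes from quantization theory [6], where singular measures also disappear from the limit. Alberti and Müller [1] use a related plan for saw-tooth functions with slopes $\pm1$. Our local problem is one-sided and has arbitrarily many slopes. Already with three slopes its solution need not be a saw-tooth.

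Section 2 introduces $\gamma$. Section 3 solves the local problem by means of the Kuhn–Tucker theorem. Section 4 applies the solution to (CP) and proves (1.2) as Theorem 4.1.

## § 2. Preliminaries.

This section collects the elementary properties of $\gamma$ and a lemma on measures. We write $\beta_J$ for the mean of an integrable function $\beta$ over an interval $J$. For partitions into intervals $J$ with mesh tending to zero, we shall use the standard fact

$$\sum_J\int_J|\beta-\beta_J|\,dt\to0. \tag{2.1}$$

**DEFINITION 2.1.** For a non-empty finite set $P=\{s_1>\dots>s_k\}\subset\mathbb R$ and a real function $F$ defined on $P$, put

$$Q_P(F)=\sum_{j=1}^{k-1}\frac{(F(s_j)-F(s_{j+1}))^2}{s_j-s_{j+1}}.$$

Let $\mathfrak F$ be the class of functions $F:\mathbb R\to\mathbb R$ with $F(0)=0$ and $Q_P(F)\le |P|/2$ for every $P$. Put $\hat F(c)=cF(1/c)$ for $c\neq0$, and $\hat F(0)=0$.

**DEFINITION 2.2.** For a compactly supported probability measure $\nu$ on $\mathbb R$, put

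$$\gamma(\nu)=\sup_{F\in\mathfrak F}\int\hat F\,d\nu .$$

**LEMMA 2.1.** *Every $F\in\mathfrak F$ satisfies*

$$|\hat F(c)|\le|c|^{1/2},\qquad|\hat F(c)-\hat F(c')|\le2|c-c'|^{1/2}. \tag{2.2}$$

*The functional $\gamma$ is weakly continuous on the probability measures on any compact interval, and*

$$2^{-1/2}\int|c|^{1/2}d\nu\le\gamma(\nu)\le\int|c|^{1/2}d\nu. \tag{2.3}$$

PROOF. Two-point sets $P$ give $|F(s)-F(s')|\le|s-s'|^{1/2}$. This yields the first inequality of (2.2), and the second when $cc'\le0$. If $cc'>0$ and $|c|\ge|c'|$, each term of

$$\hat F(c)-\hat F(c')=(c-c')F(1/c)+c'\big(F(1/c)-F(1/c')\big)$$

has modulus at most $|c-c'|^{1/2}$. The continuity of $\gamma$ now follows from Ascoli's theorem, and the upper bound in (2.3) is clear.

For the lower bound take $F(s)=\operatorname{sgn}(s)\sqrt{|s|/2}$. Every term of $Q_P(F)$ is at most $1/2$, except possibly one with $s_j>0>s_{j+1}$, which is at most $1$. Hence $F\in\mathfrak F$. Q. E. D.

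**LEMMA 2.2.** *Let $F$ be defined on a non-empty finite set $\Sigma$, with $Q_P(F)\le|P|/2$ for all non-empty $P\subset\Sigma$. Then $F$ extends, after addition of a constant, to a member of $\mathfrak F$.*

PROOF. Extend $F$ continuously so that it is affine between consecutive points of $\Sigma$ and constant on the two outer half-lines. Subtract its value at $0$.

Let $P$ be finite and $s\in P\setminus\Sigma$. Move $s$ within its component of the complement of $\Sigma\cup(P\setminus\{s\})$. Each term of $Q_P$ involving $s$ is the square of an affine function divided by a positive affine function, and so is convex. Since $F$ is bounded and Lipschitz, these terms are bounded, and a term tends to zero when its two points merge. Thus $Q_P$ does not decrease when $s$ is moved to a suitable finite end point of the component.

Repeating this, we obtain $P'\subset\Sigma$ with $|P'|\le|P|$ and $Q_{P'}\ge Q_P$. Q. E. D.

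**LEMMA 2.3.** *Let $\kappa\ge0$ be a bounded Borel function on $I$. Let $\mathcal D(\kappa)$ be the convex set of positive continuous functions $\delta$ with $\int_I\kappa^2/\delta\,dt<1$. Then every finite non-negative measure $v$ on $I$ satisfies*

$$\inf_{\delta\in\mathcal D(\kappa)}\int_I\delta\,dv=\Big(\int_I\kappa\sqrt{v'}\,dt\Big)^2.$$

PROOF. Schwarz's inequality gives "$\ge$". For the converse let $\varepsilon>0$ and $G=\varepsilon+\int\kappa\sqrt{v'+\varepsilon}\,dt$. Put $\delta_0=\varepsilon$ on a Lebesgue null set carrying the singular part of $v$, and $\delta_0=\varepsilon+G\kappa/\sqrt{v'+\varepsilon}$ elsewhere. Then

$$\int\kappa^2/\delta_0\,dt<1,\qquad\int\delta_0\,dv\le\varepsilon v(I)+G^2.$$

Approximate $\delta_0$, almost everywhere for $dt+dv$, by uniformly bounded continuous functions not smaller than $\varepsilon$. Apply dominated convergence, and let $\varepsilon\to0$. Q. E. D.

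## § 3. Nonlinear programming for polygons.

In this section we find how close to a wall a path can stay when its velocities and its number of switchings are prescribed.

**DEFINITION 3.1.** A *polygon* is a non-negative continuous function $y$ on a compact interval, consisting of finitely many affine pieces. It is *closed* if it vanishes at both ends. Its *slope distribution* is the image of normalized Lebesgue measure under $\dot y$.

**THEOREM 3.1.** *A polygon with $k$ pieces and slope distribution $\nu$, on an interval of length $T$, satisfies*

$$T^2\gamma(\nu)^2\le(k+2)\int y\,dt.$$

*If it is closed, $k+2$ may be replaced by $k$.*

PROOF. Fix $F\in\mathfrak F$ and $\rho>0$. We show by induction on $k$ that closed polygons, on intervals of any length, satisfy

$$\rho\int y\,dt+\frac k\rho-2\int\hat F(\dot y)\,dt\ge0. \tag{3.1}$$

The case $k=0$ is trivial. Cutting out a horizontal piece decreases the left side, so we may assume that there is none.

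Let $1/s_j$ be the slope of the $j$-th piece and $y_j$ the height of its right end, with $y_0=y_k=0$. This piece lasts for the time $s_j(y_j-y_{j-1})$. Summation by parts gives

$$\int y\,dt=\frac12\sum_{j=1}^{k-1}y_j^2(s_j-s_{j+1}),\qquad\int\hat F(\dot y)\,dt=\sum_{j=1}^{k-1}y_j\big(F(s_j)-F(s_{j+1})\big). \tag{3.2}$$

If $s_1>\dots>s_k$, Schwarz's inequality and the definition of $\mathfrak F$ give $\int\hat F(\dot y)\le(k\int y)^{1/2}$, which implies (3.1).

Otherwise $s_j\le s_{j+1}$ for some $j$, and the left side of (3.1) is concave in $y_j$. Keep the slopes and the other heights fixed. The admissible values of $y_j$ are given by

$$y_j\ge0,\qquad s_j(y_j-y_{j-1})\ge0,\qquad s_{j+1}(y_{j+1}-y_j)\ge0.$$

They form a compact interval, because $s_j<0$ or $s_{j+1}>0$. It suffices to verify (3.1) at its end points. There either a piece disappears, or $y_j=0$ and the polygon splits into closed polygons with $j$ and $k-j$ pieces. The induction hypothesis applies in both cases.

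Optimizing over $\rho$ and $F$ proves the assertion for closed polygons. Any polygon can be closed by adding at most two pieces with slopes $\pm c$. By (2.2), their contributions to both integrals in (3.1) vanish as $c\to\infty$. Q. E. D.

We next show that the constant is exact. Let $\nu$ have finite support and mean zero, and not be concentrated at $0$. Let $\Sigma$ consist of the reciprocals of its non-zero atoms. Put $h_s=\nu(\{1/s\})/s$, so that $\sum_{s\in\Sigma} h_s=0$.

**PROBLEM $(P_\nu)$:** Maximize $\sum_s h_sF(s)$ over $F\in\mathbb R^\Sigma$, subject to $Q_P(F)\le|P|/2$ for all non-empty $P\subset\Sigma$.

The problem is invariant under addition of constants, and its feasible set is compact modulo constants. Hence the maximum is attained. By Lemma 2.2 it equals $\gamma(\nu)$.

Fix a feasible $F$, and call $P$ *active* if $Q_P=|P|/2$. An active set has at least two points. For $s\in P$, let $y^+$ and $y^-$ be the difference quotients of $F$ between $s$ and its upper and lower neighbors in $P$. Let $l^+$ and $l^-$ be the distances to these neighbors. For a missing neighbor, the quotient is $0$ and the distance is $\infty$. Put $\Delta(P,s)=y^--y^+$. Direct calculation gives, for $|P|\ge2$,

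$$\frac{\partial Q_P}{\partial F(s)}=2\Delta(P,s),\qquad Q_P-Q_{P\setminus\{s\}}=\frac{\Delta(P,s)^2}{1/l^++1/l^-}. \tag{3.3}$$

**LEMMA 3.1.** *For fixed $s$, the numbers $\Delta(P,s)$, where $P$ ranges over the active sets containing $s$, are non-zero and have the same sign.*

PROOF. Removing a point from an active set lowers $Q$ by at least $1/2$, and adding a point of $\Sigma$ raises it by at most $1/2$. In particular $\Delta(P,s)\neq0$, by (3.3).

Let $P,P'$ be active sets containing $s$. Suppose first that they coincide below $s$. Write $(y,l)$ and $(y',l')$ for their respective pairs $(y^+,l^+)$. If $l=l'$ there is nothing to prove, so assume $l'<l$. Adding the point $s+l'$ to $P$ raises $Q$ by

$$\frac{(y'-y)^2}{1/l'-1/l}\ \ge\ l'(y'-y)^2.$$

Removing $s$ from $P'$ lowers $Q$ by at most $l'\Delta(P',s)^2$. Hence

$$l'(y'-y)^2\le\tfrac12\le l'\Delta(P',s)^2.$$

Since $\Delta(P,s)=\Delta(P',s)+(y'-y)$, the two signs agree. The case where the sets coincide above $s$ is symmetric.

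In general, form two new sets by exchanging the parts of $P$ and $P'$ below $s$. This preserves both the sum of the $Q$'s and the sum of the cardinalities, so both new sets are active. One of them coincides with $P$ above $s$ and with $P'$ below $s$, and the preceding cases apply. Q. E. D.

**THEOREM 3.2.** *Let $\nu$ have mean zero and be supported on at most $r$ points. For all $T,d>0$ there is a closed polygon on $[0,T]$ with slope distribution $\nu$, mean value at most $d$, and at most $\gamma(\nu)^2T/d+r^2$ pieces.*

PROOF. If $\nu$ is concentrated at $0$, take $y=0$. Otherwise $\gamma=\gamma(\nu)>0$. Let $F$ solve $(P_\nu)$. The zero function is strictly feasible, so the Kuhn–Tucker theorem gives active sets $P$ and numbers $\rho_P>0$ with

$$h_s=\sum_{P\ni s}\rho_P\,\Delta(P,s)\qquad(s\in\Sigma). \tag{3.4}$$

By Carathéodory's theorem for cones, at most $|\Sigma|$ sets are needed. Multiplying by $F(s)$ and summing, we obtain from Euler's identity

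$$\gamma=\sum_P\rho_PQ_P=\frac12\sum_P\rho_P|P|.$$

By Lemma 3.1, every term of (3.4) has the sign of $h_s$, which is the sign of $s$.

Let $P=\{s_1>\dots>s_k\}$ be one of these sets. Let $y_1,\dots,y_{k-1}$ be the successive difference quotients of $F$ on $P$, and put $y_0=y_k=0$. Then $y_j-y_{j-1}=\Delta(P,s_j)$ has the sign of $s_j$. Thus the $y_j$ first increase and then decrease, and they are the heights of a closed polygon with slopes $1/s_j$. By (3.2), its area is $Q_P/2=|P|/4$.

Put $\theta=2d/\gamma$. For each $P$ take $n_P=\lceil T\rho_P/\theta\rceil$ copies of this polygon, scaled along both axes by $T\rho_P/n_P\le\theta$. Place all the copies side by side. If $0$ is an atom of $\nu$, add a horizontal piece of height zero and length $T\nu(\{0\})$.

By (3.4), the slope $1/s$ is used for the time $sTh_s=T\nu(\{1/s\})$. The total area is at most $\theta T\sum\rho_P|P|/4=dT$. The number of pieces is at most $2\gamma T/\theta+r^2=\gamma^2T/d+r^2$. Q. E. D.

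REMARK: If $\nu$ has mean zero and two atoms $c_1>0>c_2$, then $(P_\nu)$ gives

$$\gamma(\nu)^2=\frac{c_1|c_2|}{c_1+|c_2|}. \tag{3.5}$$

Suppose next that it has three atoms $c_2>c_1>0>c_3$, with masses $\alpha_i$. Put $l_i=1/c_i-1/c_3$ for $i=1,2$. A triangle with slopes $c_i,c_3$ and height $H$ has area $l_iH^2/2$. By Schwarz's inequality, every row of triangles with slope distribution $\nu$ satisfies

$$k\int y\,dt\ge T^2\gamma_0^2,\qquad\gamma_0=\alpha_1c_1\sqrt{l_1}+\alpha_2c_2\sqrt{l_2}.$$

In $(P_\nu)$, normalize $F(1/c_3)=0$. Then $F(1/c_i)\le\sqrt{l_i}$, so $\gamma(\nu)\le\gamma_0$. Equality holds exactly when the values $F(1/c_i)=\sqrt{l_i}$ are feasible, that is, when $(\sqrt{l_1}-\sqrt{l_2})^2\le(l_1-l_2)/2$. This is equivalent to $l_1\le9l_2$. For $l_1>9l_2$, rows of triangles therefore fail to give the best constant.

## § 4. Applications to problems with restricted phase coordinates.

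We now return to (CP). Throughout this section, $U$ is a compact subset of a Euclidean space and $A(t)$ is a continuous $n\times n$ matrix. The functions $b$ and $b_t=\partial b/\partial t$ are continuous on $U\times I$. The functions $f^0,g^0$ are of class $C^1$ on $\mathbb R^n\times I$ and convex in $x$. The sets $B_0,B_1$ are closed and convex, and $B_0$ is bounded. We write $f(x)$ for the cost and $g(x)$ for the function $t\mapsto g^0(x(t),t)$. We also impose the following slightly weakened form of the assumption in [11].

**ASSUMPTION (A):** Some trajectory $x_0$ satisfies $x_0(t_0)\in B_0$, $x_0(t_1)\in\operatorname{int}B_1$, and $g(x_0)<0$ on $I$.

For a probability measure $m$ on $U$, put $b(m,t)=\int b(u,t)\,dm(u)$, and similarly for $b_t$. A *relaxed process* $(x,\mu)$ consists of a measurable family of probability measures $\mu_t$ on $U$ and a solution of $\dot x=A(t)x+b(\mu_t,t)$. Ordinary controllers are identified with families of point masses.

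We use the standard compactness theorem [12, Chapter IV]. Every sequence $\mu^N$ has a subsequence for which, with some $\mu$,

$$\iint\varphi(t,u)\,d\mu^N_t(u)\,dt\to\iint\varphi(t,u)\,d\mu_t(u)\,dt$$

whenever $\varphi$ is measurable in $t$, continuous in $u$ and integrably bounded. If the initial points converge as well, the trajectories converge uniformly, by variation of constants. Convergence of processes is meant in this sense.

Let $K$ be the compact convex set of relaxed trajectories satisfying the two end conditions. For the time being, define

$$V=\min\{f(x)\mid x\in K,\ g(x)\le0\}.$$

Theorem 4.1 will show that this is also the infimum in (CP). Let $S$ be the set of relaxed processes attaining $V$.

**DEFINITION 4.1.** A *multiplier* is a finite non-negative measure $v$ on $I$ such that

$$f(z)+\int_Ig(z)\,dv\ge V\qquad\text{for all }z\in K. \tag{4.1}$$

The set of multipliers is denoted by $M$.

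When (CP) has a solution, the measure $dv$ constructed in [11, § 4] belongs to $M$, by convexity. If $(x,\mu)\in S$, then (4.1) with $z=x$ shows that every multiplier is carried by $\{t\mid g(x)(t)=0\}$.

**DEFINITION 4.2.** Let $(x,\mu)\in S$, and let $q(t)$ be the row vector $\partial g^0(x(t),t)/\partial x$. Let $\gamma_x(t,m)$ be the value of $\gamma$ at the image of $m$ under

$$u\mapsto-q(t)\big(b(u,t)-b(m,t)\big).$$

For $m=\mu_t$, this image is the measure $\nu_t$ in (1.2). Put

$$\Gamma(x,\mu,v)=\int_I\gamma_x(t,\mu_t)\sqrt{v'(t)}\,dt.$$

By Lemma 2.1, $\gamma_x$ is bounded and jointly continuous, with the weak topology for $m$.

**LEMMA 4.1.** *The set $M$ is non-empty, convex and weak\* compact. If $\delta\in C(I)$ and $\ell>\max_{v\in M}\int\delta\,dv$, then there are $a>0$ and $z\in K$ such that*

$$z(t_1)\in\operatorname{int}B_1,\qquad a\,g(z)+\delta<0\ \text{ on }I,\qquad a(f(z)-V)<\ell. \tag{4.2}$$

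PROOF. For $\xi\in C(I)$ put $\psi(\xi)=\inf\{f(z)\mid z\in K,\ g(z)+\xi\le0\}$. This function is convex, non-decreasing and bounded below. By (A) it is bounded above near $0$, and hence continuous there. Its subdifferential at $0$ is therefore non-empty, convex and weak\* compact, and (see [7])

$$\lim_{a\to\infty}a\big(\psi(\delta/a)-V\big)=\max_{v\in\partial\psi(0)}\int\delta\,dv.$$

Clearly $M\subset\partial\psi(0)$. Conversely, a subgradient is non-negative by monotonicity, and the choice $\xi=-g(z)$ gives (4.1). Thus $M=\partial\psi(0)$.

For large $a$ we obtain $z\in K$ with $ag(z)+\delta\le0$ and $a(f(z)-V)<\ell$, while also $ag(x_0)+\delta<0$. Moving $z$ slightly towards $x_0$ gives (4.2). Q. E. D.

The next lemma is the lower estimate, in a local form.

**LEMMA 4.2.** *Let $(x_N,u_N)$, for $N$ in an infinite set of positive integers, satisfy (1.1) with step controllers and converge to $(x,\mu)\in S$. Let $v\in M$, put $y_N=-g(x_N)$, and let $k_N$ be the number of switchings of $u_N$ in the interior of an interval $I'\subset I$. If*

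$$k_N/N\to\sigma<\infty,\qquad N\int_{I'}y_Nv'\,dt\to\omega<\infty,$$

*then $\int_{I'}\gamma_x(t,\mu_t)\sqrt{v'}\,dt\le\sqrt{\sigma\omega}$.*

PROOF. Put

$$c(t,u)=-\frac{\partial g^0}{\partial t}(x(t),t)-q(t)\big(A(t)x(t)+b(u,t)\big).$$

The $y_N$ are uniformly Lipschitz, and $\dot y_N(t)-c(t,u_N(t))\to0$ in $L^\infty$.

Fix $\eta>0$. Divide $I'$ into $\lceil\eta N\rceil$ equal intervals $J$, of length $h=O(1/N)$ and with midpoints $t_J$. There are $\varepsilon_N\to0$ such that $|\dot y_N-c(t_J,u_N)|\le\varepsilon_N$ almost everywhere on each $J$. Define $p_J$ on $J$ by

$$\dot p_J=c(t_J,u_N),\qquad p_J(t_J)=y_N(t_J)+\varepsilon_Nh.$$

Then $0\le y_N\le p_J\le y_N+2\varepsilon_Nh$. The $p_J$ are thus polygons, with at most $k_N+\lceil\eta N\rceil$ pieces in all. Moreover,

$$\Big|\int_Jy_N(v'-v'_J)\,dt\Big|\le O(h)\int_J|v'-v'_J|\,dt,$$

so (2.1) gives $N\sum_Jv'_J\int_Jp_J\to\omega$.

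Let $t\mapsto F_t$ be a step function with values in $\mathfrak F$. By Theorem 3.1 and Schwarz's inequality,

$$\sum_J\sqrt{v'_J}\int_J\hat F_{t_J}\big(c(t_J,u_N(t))\big)dt\le\big(k_N+3\lceil\eta N\rceil\big)^{1/2}\Big(\sum_Jv'_J\int_Jp_J\Big)^{1/2}.$$

The step functions with values $\sqrt{v'_J}$ converge to $\sqrt{v'}$ in $L^2$. Also $\hat F_{t_J}(c(t_J,u))\to\hat F_t(c(t,u))$ boundedly and uniformly in $u$, for almost every $t$, where $J\ni t$. Letting $N\to\infty$ and then $\eta\to0$, we get

$$\int_{I'}\sqrt{v'(t)}\int_U\hat F_t(c(t,u))\,d\mu_t(u)\,dt\le\sqrt{\sigma\omega}. \tag{4.3}$$

At almost every point where $v'>0$, both $g(x)$ and its derivative vanish. There $\int c(t,u)\,d\mu_t=0$, and hence $c(t,u)=-q(t)(b(u,t)-b(\mu_t,t))$.

By (2.2), finitely many of the functions $\hat F$ approximate all the others on the range of $c$, to any given uniform accuracy. Choose the best of these measurably in $t$, and approximate this choice in measure by step functions. Then (4.3) yields the assertion. Q. E. D.

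For the upper estimate we need an oscillation which is optimal across the boundary and has almost zero mean in every direction.

**LEMMA 4.3.** *Let $(x,\mu)\in S$, let $\delta\in C(I)$ be positive, and let $\varepsilon>0$. There is $T>0$ such that, for every $t\in I$ and every probability measure $m$ on $U$, some step function $w:[0,T]\to U$ has the following properties.*

(a) *It has at most $\big(\gamma_x(t,m)^2/\delta(t)+\varepsilon\big)T$ pieces.*

(b) *The function $X(\tau)=\int_0^\tau[b(w(\sigma),t)-b(m,t)]\,d\sigma$ satisfies $X(T)=0$ and $q(t)X(\tau)\le\delta(t)+\varepsilon$ on $[0,T]$.*

(c) *Every continuous $\varphi:U\to\mathbb R^n$ satisfies $\big|\int_0^T(\tau-T/2)\varphi(w(\tau))\,d\tau\big|\le\varepsilon T\max|\varphi|$.*

PROOF. The constants $r,T_0,k,p$ below are chosen in this order, independently of $t$ and $m$.

Partition $U$ into finitely many Borel sets of small diameter. By Carathéodory's theorem, the part of $m$ on each set can be replaced by at most $n+1$ atoms in its closure, preserving its mass and the integral of $b(\cdot,t)$. We obtain a measure $m'$ with masses $\alpha_i$ at no more than $r$ distinct points $u_i$, and $b(m',t)=b(m,t)$. By (2.2), a sufficiently fine partition ensures that

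$$\gamma_x(t,m')^2/\delta(t)\le\gamma_x(t,m)^2/\delta(t)+\varepsilon/2.$$

Put $c_i=-q(t)(b(u_i,t)-b(m,t))$. These numbers are uniformly bounded, and $\sum\alpha_ic_i=0$.

Choose $T_0$ with $r^2+r\le\varepsilon T_0/4$. Apply Theorem 3.2 on $[0,T_0]$, with $d=\delta(t)$, to the distribution of the $c_i$ under $m'$. Call the resulting polygon $y$. After cutting its pieces at no more than $r$ further points, we can assign a control value to each piece. This gives a step function $w_0$ which equals $u_i$ for the total time $\alpha_iT_0$, with $\dot y=c_i$ wherever $w_0=u_i$. Put

$$\theta_i(\tau)=\operatorname{meas}\{\sigma\le\tau\mid w_0(\sigma)=u_i\}-\alpha_i\tau,$$

and denote means over $[0,T_0]$ by bars. Then

$$\theta_i(T_0)=0,\qquad\sum\theta_i=0,\qquad\sum c_i\theta_i=y,\qquad|\bar\theta_i|\le\alpha_iT_0/2.$$

Let $w$ consist of an initial part, $p$ copies of $w_0$, and a final part. The initial part is made of $k$ identical cycles, each using every $u_i$ for the time $(\alpha_iT_0/2-\bar\theta_i)/k$. The final part is defined in the same way with $+\bar\theta_i$. Each has length $T_0/2$, so $T=(p+1)T_0$.

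Define $\Theta_i$ from $w$ as $\theta_i$ was defined from $w_0$. Then

$$\Theta_i(T)=0,\qquad X=\sum\Theta_i\,b(u_i,t),\qquad q(t)X=-\sum c_i\Theta_i.$$

On each copy of $w_0$ we have $\Theta_i=\theta_i-\bar\theta_i$, so that $q(t)X=\bar y-y\le\delta(t)$. At the ends of the cycles, $q(t)X$ lies between $0$ and $\bar y$. Within a cycle it varies by at most $T_0\max|c_i|/k$. Thus (b) holds for large $k$.

The integral in (c) equals $-\sum\varphi(u_i)\int_0^T\Theta_i\,d\tau$. The copies of $w_0$ contribute nothing to $\int\Theta_i$, and $|\Theta_i|\le T_0$ on the other two parts. The integral therefore has modulus at most $rT_0^2\max|\varphi|$. Those two parts contain at most $2kr$ pieces. Hence (a) and (c) hold for large $p$. Q. E. D.

**LEMMA 4.4.** *Let $(x,\mu)\in S$ and $\kappa(t)=\gamma_x(t,\mu_t)$. For every $\delta\in\mathcal D(\kappa)$,*

$$\limsup_{N\to\infty}N(V_N-V)\le\max_{v\in M}\int\delta\,dv.$$

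PROOF. Let $\ell$ exceed the right side. Take $a,z$ as in (4.2), and let $\zeta$ be a relaxed control for $z$. For $N>a$ consider the relaxed process

$$z_N=x+\frac aN(z-x),\qquad\mu^N=\mu+\frac aN(\zeta-\mu).$$

Fix $\varepsilon>0$, and take $T$ from Lemma 4.3. Below, $C$ denotes constants independent of $\varepsilon$ and $N$. The symbols $O$ and $o$ refer to $N\to\infty$ with $\varepsilon$ fixed.

*Construction of the controller.* Divide $I$ into $\lfloor N|I|/T\rfloor$ equal intervals $J$, of length $h$ and with midpoints $t_J$. Put $\eta=h/T$, so that $N\eta\to1$. Let $m_J$ be the mean of $\mu^N$ over $J$, and put

$$\beta(t)=b(\mu_t,t),\qquad\chi(t)=b_t(\mu_t,t).$$

Call $J$ *good* if $\int_J|\beta-\beta_J|\le\varepsilon\eta$, and *bad* otherwise. By (2.1) there are $o(N)$ bad intervals.

On a good $J$, take $w$ and $X$ from Lemma 4.3 for $(t_J,m_J)$. With $\tau=(t-\inf J)/\eta$, put

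$$u_N(t)=w(\tau),\qquad D(t)=\eta X(\tau).$$

On a bad $J$, put $D=0$ and divide $J$ into $\lceil T/\varepsilon\rceil$ equal parts. On each part choose $u_N$ with at most $n+1$ pieces, so that $b(u_N(s),t_J)$ and $b(\mu^N_s,t_J)$ have the same integral over that part.

By Lebesgue's differentiation theorem, $m_J\to\mu_t$ weakly for almost every $t$, where $J\ni t$. By (a) and dominated convergence, the number of pieces of $u_N$ is at most

$$N\Big(\int_I\kappa^2/\delta\,dt+\varepsilon|I|+o(1)\Big).$$

This is less than $N$ if $\varepsilon$ is small and $N$ is large.

*Estimate of the trajectory.* Put

$$E(t)=\int_{t_0}^t\big[b(u_N(s),s)-b(\mu^N_s,s)\big]ds.$$

Define $E_0$ in the same way, but with the second argument of $b$ replaced by $t_J$ on each $J$. Then $E_0$ vanishes at the ends of all the intervals $J$. On a bad interval, $|E_0|\le C\varepsilon\eta$. On a good one,

$$|E_0(t)-D(t)|\le\int_J|b(m_J,t_J)-b(\mu^N_s,t_J)|\,ds\le\varepsilon\eta+O(N^{-2}).$$

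Since $b_t$ is uniformly continuous, the increment of $E-E_0$ over $J$ equals

$$\int_J(s-t_J)\,b_t(u_N(s),t_J)\,ds-\int_J(s-t_J)\chi(s)\,ds+o(h^2),$$

uniformly in $J$. The first integral has modulus at most $C\varepsilon\eta h$ on good intervals, by (c), and is $O(h^2)$ on bad ones. The second has modulus at most $h\int_J|\chi-\chi_J|$. The increment over any subinterval of $J$ is $O(h^2)$. Summing and using (2.1), we obtain for large $N$

$$\|E-D\|_\infty\le C\varepsilon/N. \tag{4.4}$$

We have $\|D\|_\infty=O(1/N)$. Also $\int_0^TX\,d\tau=-\int_0^T(\tau-T/2)\,b(w(\tau),t_J)\,d\tau$, so (c) gives $|\int_JD|\le C\varepsilon\eta h$. Let $G$ be a fixed continuous matrix function. Replacing it by $G(t_J)$ on each $J$, we find

$$\sup_{t\in I}\Big|\int_{t_0}^tG(s)D(s)\,ds\Big|\le C\|G\|_\infty\,\varepsilon/N+o(1/N). \tag{4.5}$$

Let $x_N$ be the trajectory of $u_N$ starting at $z_N(t_0)\in B_0$, and put $e=x_N-z_N$. If $\Phi$ is a fundamental matrix of $A$, then

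$$e(t)=E(t)+\Phi(t)\int_{t_0}^t\Phi(s)^{-1}A(s)E(s)\,ds.$$

By (4.4) and (4.5), $\|e-D\|_\infty\le C\varepsilon/N$ for large $N$.

*Constraints and cost.* Convexity gives $g(z_N)\le(a/N)g(z)$ and $f(z_N)-V\le(a/N)(f(z)-V)$. Since $z_N\to x$ and $e=O(1/N)$ uniformly,

$$g(x_N)=g(z_N)+qe+o(1/N),\qquad f(x_N)=f(z_N)+\int_I\frac{\partial f^0}{\partial x}(x(t),t)\,e(t)\,dt+o(1/N).$$

Use (b) in the first relation and (4.5) in the second. For large $N$ this gives

$$Ng(x_N)\le ag(z)+\delta+C\varepsilon,\qquad N(f(x_N)-V)\le a(f(z)-V)+C\varepsilon.$$

Finally $D(t_1)=0$, so $|Ne(t_1)|\le C\varepsilon$, and

$$x_N(t_1)=\Big(1-\frac aN\Big)x(t_1)+\frac aN\Big(z(t_1)+\frac Nae(t_1)\Big).$$

By (4.2), if $\varepsilon$ is small enough, then for all large $N$ the process $(x_N,u_N)$ satisfies (1.1) and $N(f(x_N)-V)<\ell$. Q. E. D.

The two estimates combine to give the main result.

**THEOREM 4.1.** *Under the hypotheses stated at the beginning of this section and Assumption (A), the number $V$ is the infimum in (CP), and*

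$$\lim_{N\to\infty}N(V_N-V)=L,\qquad L=\min_{(x,\mu)\in S}\ \max_{v\in M}\ \Gamma(x,\mu,v)^2<\infty.$$

*Both extrema are attained.*

PROOF. Fix $(x,\mu)\in S$, with $\kappa$ as in Lemma 4.4. By Lemma 2.3, $\Gamma(x,\mu,\cdot)^2$ is an infimum of weak\* continuous functions, so it attains its maximum on $M$.

For a separately continuous bilinear function on a product of two convex sets, one of them compact, the infimum and the supremum may be interchanged [10]. Lemmas 4.4 and 2.3 therefore give

$$\limsup N(V_N-V)\le\inf_{\delta\in\mathcal D(\kappa)}\max_{v\in M}\int\delta\,dv=\max_{v\in M}\Gamma(x,\mu,v)^2. \tag{4.6}$$

In particular $V_N\to V$. The infimum in (CP) lies between $V$ and $V_N$, so it equals $V$.

Now choose processes $(x_N,u_N)$ satisfying (1.1), with at most $N$ switchings and with $f(x_N)\le V_N+N^{-2}$. Pass to a subsequence which realizes $\liminf N(V_N-V)$ and converges. Its limit $(x,\mu)$ belongs to $S$. For each $v\in M$, (4.1) gives

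$$\int_Iy_Nv'\,dt\le\int_Iy_N\,dv\le f(x_N)-V. \tag{4.7}$$

Apply Lemma 4.2 with $I'=I$ along a further subsequence. We obtain $\Gamma(x,\mu,v)^2\le\liminf N(V_N-V)$ for every $v\in M$. Since (4.6) holds for every member of $S$, the limit exists and this $(x,\mu)$ attains the minimum. Q. E. D.

**THEOREM 4.2.** *Under the hypotheses of Theorem 4.1, suppose that $L>0$. Let $(x_N,u_N)$ satisfy (1.1), with step controllers having at most $N$ switchings and with $N(f(x_N)-V)\to L$. Pass to any convergent subsequence, with limit $(x,\mu)$. Then $(x,\mu)$ attains the minimum in Theorem 4.1. If $v$ maximizes $\Gamma(x,\mu,\cdot)$ on $M$, then for $t_0<t<t_1$,*

$$\frac{\#\{\text{switchings of }u_N\text{ in }(t_0,t)\}}N\ \longrightarrow\ \frac1{\sqrt L}\int_{t_0}^t\gamma_x(s,\mu_s)\sqrt{v'(s)}\,ds.$$

PROOF. The first assertion follows as in the preceding proof. Thus $\Gamma(x,\mu,v)=\sqrt L$.

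Let $\Gamma_1,\Gamma_2$ be the parts of this integral over $[t_0,t]$ and $[t,t_1]$. Take any further subsequence along which the limits $\sigma_i,\omega_i$ of Lemma 4.2 exist for both intervals. Then $\sigma_1+\sigma_2\le1$, and $\omega_1+\omega_2\le L$ by (4.7). Moreover,

$$\Gamma_i\le\sqrt{\sigma_i\omega_i}\le\frac{L\sigma_i+\omega_i}{2\sqrt L}\qquad(i=1,2).$$

The left sides sum to $\sqrt L$, and the right sides to at most $\sqrt L$. Equality therefore holds throughout. Hence $\omega_i=L\sigma_i$ and $\sigma_1=\Gamma_1/\sqrt L$. Q. E. D.

REMARK 1: By (2.3), $L=0$ if and only if some $(x,\mu)\in S$ has the following property: for every $v\in M$ and almost every $t$ with $v'(t)>0$, the function $q(t)b(\cdot,t)$ is constant on the support of $\mu_t$. In particular, $V_N-V=o(1/N)$ whenever (CP) has an ordinary solution, and whenever all multipliers are singular. The theorem gives no finer rate in these cases.

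REMARK 2: Let $I=[0,1]$, $\dot x=u\in\{-1,1\}$, $f^0=-\rho(t)x$ and $g^0=x-\varphi(t)$, where $\rho,\varphi\in C^1$, $\rho>0$ and $|\dot\varphi|<1$. Let $B_0=B_1$ be a compact interval containing $\varphi(I)$ in its interior. The only relaxed solution is $x=\varphi$. Testing (4.1) with small $C^1$ perturbations of $\varphi$ shows that $dv=\rho\,dt$. Then (3.5) gives

$$L=\frac12\Big(\int_0^1\sqrt{\rho\,(1-\dot\varphi^2)}\,dt\Big)^2.$$

REMARK 3: Every problem $(P_\nu)$ arises from some (CP). Let $c$ and $\alpha$ be the vectors of atoms and masses of $\nu$. Take $I=[0,1]$, let $U$ be the standard basis, and let $B_0=B_1$ be the ball of radius $2$ about the origin. Put

$$\dot x=u,\qquad g^0=-c\cdot x,\qquad f^0=c\cdot x+|x-t\alpha|^2.$$

The only relaxed solution is $x=t\alpha$. Choose a vector $\xi$ with $\sum\xi_i=0$ and $c\cdot\xi=1$. Testing (4.1) with $t\alpha+\varphi(t)\xi$, for small $\varphi\in C^1$, gives $dv=dt$. Hence $L=\gamma(\nu)^2$.

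REMARK 4: Continuous differentiability of $b$ in $t$ cannot be weakened to a Lipschitz condition. Take $U=I=[0,1]$, $\dot x=|u-t|$, $B_0=\{0\}$, $B_1=\mathbb R$, $f^0=x$ and $g^0=-1$. Then $V=0$ and $M=\{0\}$, so the formula would give $L=0$. However, a piece of length $l$ contributes at least $l^2/4$ to $\int|u-t|\,dt$. Every controller with at most $N$ switchings therefore has cost

$$\int_0^1(1-t)\,|u(t)-t|\,dt\ \ge\ \frac12\int_0^{1/2}|u(t)-t|\,dt\ \ge\ \frac1{32(N+1)}.$$
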